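# Minimax Optimal Policy Optimization in Adversarial Linear Markov Decision Processes with Arbitrary Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic Markov decision processes (MDPs) with unknown linear transitions, adversarial rewards that need not be linear, and full-information feedback. For this problem, Zhong and Zhang (2023) gave a $\tilde{\mathcal O}(d^{3/4}H^2K^{3/4})$ regret bound for an optimistic variant of proximal policy optimization (PPO), and conjectured that the minimax rate is $d\sqrt{H^3K}$. Here $d$ is the feature dimension, $H$ the horizon, and $K$ the number of episodes. We give a polynomial-time policy optimization algorithm whose regret with $A$ actions is $\tilde{\mathcal O}(\sqrt{dH^3K\log A})$, plus a term that is polylogarithmic in $K$. It follows that, for large $K$, the minimax regret against an oblivious adversary is
$$\tilde\Theta\Big(\sqrt{dH^3K\min\{d,\log A\}}+H\sqrt{K\log A}\Big).$$
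This confirms the conjectured rate for such adversaries and improves on it when $\log A\ll d$. The algorithm debiases least-squares value estimates with one fresh trajectory. It absorbs the resulting noise by a nested softmax whose temperatures depend on the features.

## 1 Introduction

Policy optimization methods such as PPO (Schulman et al., 2017) are a standard tool in reinforcement learning (RL). Their incremental updates also have a theoretical advantage over greedy value iteration, since they tolerate rewards that change arbitrarily between episodes. A basic question is how much this tolerance costs when the state space is large and the transitions are unknown.

For linear mixture MDPs, the question was addressed by Cai et al. (2020) and He et al. (2022). Linear MDPs (Jin et al., 2020) are harder, because the value function being estimated depends on the data used to estimate it. Zhong and Zhang (2023) controlled this dependence by batching and obtained $K^{3/4}$ regret without assuming linear rewards. For linear rewards, Sherman et al. (2024) reached $\sqrt K$, and Cassel and Rosenberg (2024) improved the dependence on $d$ and $H$. These bounds remain polynomially above the lower bound $\Omega(d\sqrt{H^3K})$ of Zhou et al. (2021), which moreover uses exponentially many actions.

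| | Rewards | Feedback | Regret |
|---|---|---|---|
| Zhong and Zhang (2023) | adversarial, arbitrary | full | $d^{3/4}H^2K^{3/4}$ |
| Sherman et al. (2024) | adversarial, linear | full | $\sqrt{d^4H^7K}$ |
| Cassel and Rosenberg (2024) | adversarial, linear | full | $\sqrt{d^3H^4K}+\sqrt{dH^5K\log A}$ |
| Levy et al. (2026) | adversarial, linear | bandit | $(d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt K$ |
| He et al. (2023) | fixed, linear | – | $d\sqrt{H^3K}$ |
| This work | adversarial, arbitrary | full | $\sqrt{dH^3K\log A}$ |

*Table 1: Leading regret terms for linear MDPs, up to logarithmic factors. Assumption 2.2 and Remark 3.5 specify which rewards may be chosen adaptively.*

This paper closes the gap. Its contributions are as follows.

- We propose `DOPPO` (debiased optimistic PPO, Algorithm 1). It combines a debiased policy evaluation step with a policy improvement step that uses feature-dependent temperatures.
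- We prove a high-probability regret bound with leading term $\tilde{\mathcal O}(\sqrt{dH^3K\log A})$ (Theorem 3.1). It covers arbitrary oblivious rewards, adaptively chosen linear rewards, and their sums.
- A reduction for large action sets and a lower bound then determine the minimax regret in $d$, $H$, $K$ and $A$, for large $K$ and up to logarithmic factors in $d,H,K$ (Corollary 3.2 and Proposition 3.3).

### 1.1 Challenges and Our Novelties

**Challenge 1: The Price of Covering.** Least squares on past data is analyzed by a union bound over value functions. The logarithm of the covering number enters the bonus and multiplies the regret.

**Novelty 1: Debiasing with the Current Trajectory.** The trajectory of episode $k$ is fresh data for the value function of episode $k$. We use its residuals to correct the least-squares estimate. The remaining bias is the least-squares error times a factor that we can make polynomially small. Covering numbers then affect only the additive term.

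**Challenge 2: Noise on Rarely Played Features.** The on-policy mean of the variance of the correction can be $dH^2$ at every step. The law of total variance does not reduce it, since the variance may sit on rarely played features. With a single stepsize, this leads to a bound of order $H^2\sqrt{dK}$.

**Novelty 2: Temperatures from Lewis Weights.** Each feature receives its own temperature, or inverse stepsize. It is a clipped norm $\|\phi\|_S$, maintained as an online version of the $\ell_1$ Lewis weights of the current policy. We raise temperatures only in rarely played directions, where doing so is cheap.

**Challenge 3: Noise Propagates Backward.** A correction at one step perturbs the Q-functions of all earlier steps. A rarely reached state can then leak probability through a common, low-temperature action.

**Novelty 3: A Nested Softmax.** We compare actions at the larger of their temperatures. The cost of propagated noise is then controlled by the quadratic variation of truncated likelihood-ratio martingales, and no factor of $H$ is lost (Lemma 4.6).

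### 1.2 Related Works

**Policy Optimization Algorithms.** The closest works are the first three in Table 1. From Sherman et al. (2024) and Cassel and Rosenberg (2024) we take the idea of leaving Q-functions unclipped on an explored region, so that their sums have few parameters. In tabular MDPs, Tiapkin et al. (2025) obtained the optimal dependence on the number of states. Li and Tsuchiya (2026a) obtained the optimal horizon dependence for policy optimization by backing up regularized values, as we also do. Minimax tabular bounds appear in Li and Tsuchiya (2026b) and Zhang (2026).

**RL with Linear Function Approximation.** For fixed rewards, Agarwal et al. (2023) and He et al. (2023) attain $\tilde{\mathcal O}(d\sqrt{H^3K})$. We use their tools of variance-weighted regression (Zhou et al., 2021) and the law of total variance (Azar et al., 2017). For oblivious linear losses under bandit feedback, efficient $\sqrt K$ regret was obtained by Liu et al. (2026), Kulkarni et al. (2026) and Levy et al. (2026), with larger powers of $d$ and $H$.

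**Other Sources of Ideas.** Our correction is a doubly robust estimator in the sense of Jiang and Li (2016). Action-dependent stepsizes appear in multi-scale online learning (Bubeck et al., 2019). Bonuses that follow a running maximum of inverse covariances appear in Zimmert and Lattimore (2022). For Lewis weights see Cohen and Peng (2015). The nested softmax is a nested logit model (McFadden, 1978). The change of measure in §A.3 uses barycentric spanners (Awerbuch and Kleinberg, 2008) and coverability (Xie et al., 2023).

## 2 Preliminaries

**Notations.** We write $z=(x,a)$ for a state-action pair, $\|y\|_S=\sqrt{y^\top Sy}$, and $(\pi Q)(x)=\sum_a\pi(a\mid x)Q(x,a)$. The letter $C$ denotes absolute constants. In our bounds, $\tilde{\mathcal O}$ hides logarithms of $d,H,K,1/\delta$, but not of $A$. All functions are assumed measurable.

**Episodic Adversarial MDPs.** There is a state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, unknown kernels $\mathcal P_h$, and rewards $r_h^k:\mathcal S\times\mathcal A\to[0,1]$ for $h\in[H]$ and $k\in[K]$, where $K\ge2$. Episodes start at a fixed state $x_1$. Let $\mathbb P_hf(z)$ and $\mathbb V_hf(z)$ be the mean and variance of $f$ under $\mathcal P_h(\cdot\mid z)$.

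For a Markov policy $\pi$, the expectation $\mathbb E_\pi$ is over a trajectory $(z_1,\dots,z_H)$ of $\pi$, with all other quantities held fixed. We set $V_1^{\pi,k}(x_1)=\mathbb E_\pi[\sum_hr_h^k(z_h)]$.

**Interaction Process and Learning Objective.** In episode $k$, the adversary picks $r^k$. Without seeing it, the learner picks a Markov policy $\pi^k$. She then observes the trajectory $(z_1^k,\dots,z_H^k,x_{H+1}^k)$ and the whole function $r^k$. The regret is
$$\mathrm{Regret}(K)=\sup_\pi\sum_{k=1}^K\big(V_1^{\pi,k}(x_1)-V_1^{\pi^k,k}(x_1)\big).$$
Let $\mathcal F_k$ contain $r^k$ and everything before episode $k$. We write $\mathbb E_k$ and $\mathrm{Var}_k$ for conditioning on $\mathcal F_k$.

**Linear MDPs.**

**Definition 2.1 (Linear MDP).** There are a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ and unknown vectors of signed measures $\mu_h$ such that, for every bounded $f$,
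$$\mathbb P_hf=\phi^\top\mu_hf,\qquad\|\mu_hf\|_2\le\sqrt d\,\|f\|_\infty,\qquad\text{where }\mu_hf=\textstyle\int f\,\mathrm d\mu_h.$$

Taking $f=1$ shows that $\|\phi\|_2\ge d^{-1/2}$.

**Assumption 2.2 (Rewards).** We have $r_h^k=f_h^k+\phi^\top\theta_h^k$. The functions $f_h^k$ are arbitrary but fixed before the interaction. The vectors $\theta_h^k$ may depend on the past and satisfy $\|\theta_h^k\|_2\le\sqrt d$.

The learner is not told this decomposition. The adversary is *oblivious* if all $\theta_h^k$ vanish.

## 3 Algorithm

Fix $\delta\in(0,1]$. Let $\iota=\log(dHAK/\delta)$ and $\Upsilon=\lceil(2dH\iota)^{c_0}\rceil$, where $c_0$ is a sufficiently large absolute constant. If $K<\Upsilon^{20}$, the learner plays arbitrarily. Otherwise she runs Algorithm 1 with
$$\tau_{\min}=\sqrt{dHK/\iota},\quad J=\lceil\log_2H\rceil,\quad\tau_{\max}=2^J\tau_{\min},\quad\kappa=\tau_{\min}/d,\quad\rho=\frac{dH^2\log K}{K},$$
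$$\lambda=K^{-4},\quad W=\Upsilon^5,\quad u_0=\Upsilon^{-3},\quad u_1=\sqrt{\Upsilon/K},\quad\gamma=1/(\Upsilon K).$$
We denote the average over the last $W$ episodes by $\hat{\mathbb E}_h^k[g]=W^{-1}\sum_{j=k-W}^{k-1}g(z_h^j)$.

**Algorithm 1** `DOPPO`

1. Play the uniform policy for $W$ episodes. Set $F_h^{W+1}=0$ and $S_h^{W+1}=I$ for all $h$.
2. For $k=W+1,\dots,K$:
   1. If a new epoch starts, recompute the least-squares operator (3.4).
   2. Play $\pi_h^k(\cdot\mid x)=\pi\big(F_h^k(x,\cdot),\tau_h^k(x,\cdot)\big)$, defined by (3.1) and (3.2). Observe the trajectory and $r^k$.
   3. For all $h$, compute $S_h^{k+1}$ by (3.3).
   4. Set $\bar V_{H+1}^k=V_{H+1}^k=0$. For $h=H,\dots,1$, compute (3.5)–(3.8).

**Policy Improvement.** Let $\tau\in[\tau_{\min},\tau_{\max}]^{\mathcal A}$ and $s>0$. Let $\mathcal G_s$ be the partition of $\mathcal A$ that merges $\{a:\tau_a<s\}$ into one cell and leaves the other actions as singletons. Let $\mathrm{Ent}_s(p)$ be the entropy of the distribution that $p$ induces on $\mathcal G_s$. For scores $F\in\mathbb R^{\mathcal A}$, define
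$$\Omega_\tau(p)=\int_0^\infty\mathrm{Ent}_s(p)\,\mathrm ds,\qquad\Phi(F,\tau)=\max_{p\in\Delta(\mathcal A)}\{\langle p,F\rangle+\Omega_\tau(p)\},\tag{3.1}$$
and let $\pi(F,\tau)$ be the maximizer.

The chain rule for entropy gives a closed form. Sort the actions so that $\tau_1\le\dots\le\tau_A$. Put $L_1=F_1$ and $L_i=\tau_i\log(e^{L_{i-1}/\tau_i}+e^{F_i/\tau_i})$. Then $\Phi=L_A$. The policy scans $i=A,\dots,1$ and stops at $i$ with probability $e^{(F_i-L_i)/\tau_i}$, so it has full support. For a constant temperature, adding $Q$ to the scores gives the PPO update $\pi'\propto\pi\exp(Q/\tau)$.

**Temperature Updating.** Define
$$\tau_h^k=\max\big\{\tau_{\min},\min\{\|\phi\|_{S_h^k},\tau_{\max}\}\big\},\qquad\omega_h^k=\frac{\min\{\|\phi\|_{S_h^k},\tau_{\max}\}}{\|\phi\|^2_{S_h^k}}.\tag{3.2}$$
Write $S=S_h^k$. Suppose that $S^{1/2}\big(\hat{\mathbb E}_h^k[\omega_h^k\phi\phi^\top]+\lambda I\big)S^{1/2}$ has a unit eigenvector $e$ with eigenvalue at most $3\kappa$. In that case we *inflate* $S$:
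$$S_h^{k+1}=S+\rho\,S^{1/2}ee^\top S^{1/2}.\tag{3.3}$$
Otherwise $S_h^{k+1}=S$. We write $\Delta\tau_h^k=\tau_h^{k+1}-\tau_h^k\ge0$.

**Policy Evaluation.** Let $G_h^k=I+\sum_{j<k}\phi(z_h^j)\phi(z_h^j)^\top$. An *epoch* starts at $k=W+1$, and again whenever some $\det G_h^k$ or $\det S_h^k$ has more than doubled since the last start.

Suppose the current epoch started at $k_0$. Put $\underline\tau_h^k=\tau_h^{k_0}$. Let $\Lambda_h^k$ be $G_h^{k_0}+I$ with each entry rounded to the nearest multiple of $1/d$. Define
$$\hat\mu_h^kf=(\Lambda_h^k)^{-1}\sum_{j<k_0}\phi(z_h^j)f(x_{h+1}^j),\qquad\hat{\mathbb P}_h^kf=\phi^\top\hat\mu_h^kf,\qquad u_h^k=\|\phi\|_{(\Lambda_h^k)^{-1}}.\tag{3.4}$$
The algorithm clips every argument of $\hat\mu_h^k$ to $[-K,K]$. On the good event of the analysis, this clipping is inactive.

The state-action pairs are split into unexplored, thinly explored and covered regions:
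$$\mathcal U_h^k=\{u_h^k>u_0\},\qquad\mathcal T_h^k=\{u_1<u_h^k\le u_0\},\qquad\mathcal C_h^k=\{u_h^k\le u_1\}.$$
Let $\psi_h^k=\phi\,\mathbf 1_{\mathcal C_h^k}$. Let $\mathbb B_h^kf$ equal $3(H-h)+2$ on $\mathcal U_h^k$ and $\hat{\mathbb P}_h^kf$ elsewhere. From now on we drop the indices $k$ and $h$ when they are clear.

We first compute a plug-in evaluation of $\pi^k$:
$$\bar Q_h=r_h+\mathbb B_h\bar V_{h+1},\qquad\bar V_h=\pi_h\bar Q_h,\qquad\sigma_h^2=1+\big(\hat{\mathbb P}_h\bar V_{h+1}^2-(\hat{\mathbb P}_h\bar V_{h+1})^2\big)_+.\tag{3.5}$$
The current trajectory gives the correction
$$M_h=\hat{\mathbb E}_h^k\Big[\frac{\psi_h\psi_h^\top}{\sigma_h^2}\Big]+\gamma\Lambda_h,\qquad c_h(z)=\psi_h(z)^\top M_h^{-1}\psi_h(z_h^k)\,\frac{\bar V_{h+1}(x_{h+1}^k)-\hat{\mathbb P}_h\bar V_{h+1}(z_h^k)}{\sigma_h^2(z_h^k)}.\tag{3.6}$$
With $v_h=\|\psi_h\|^2_{M_h^{-1}}$, the bonus is
$$b_h=4\iota\,\Delta\tau_h+3v_h/\underline\tau_h+\Upsilon^{1/4}u_h\mathbf 1_{\mathcal T_h}.\tag{3.7}$$
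Finally we update the scores, and back up the increment of the regularized value:
$$Q_h^k=r_h^k+\mathbb B_h^kV_{h+1}^k+c_h^k+b_h^k,\qquad F_h^{k+1}=F_h^k+Q_h^k,\qquad V_h^k=\Phi(F_h^{k+1},\tau_h^{k+1})-\Phi(F_h^k,\tau_h^k).\tag{3.8}$$
Here $\Phi$ is applied at each state. Among the quantities of episode $k$, only $c$, $Q$, $F^{k+1}$ and $V$ depend on its trajectory. The others are $\mathcal F_k$-measurable.

**Theorem 3.1 (Regret).** Under Definition 2.1 and Assumption 2.2, with probability at least $1-\delta$, `DOPPO` satisfies
$$\mathrm{Regret}(K)\le C\sqrt{dH^3K\iota}\,\log K+(2dH\iota)^C.$$

*Proof.* See §4. ∎

**Corollary 3.2 (Large Action Sets).** Let $\iota_0=\log(2dHK/\delta)$. Against an oblivious adversary, there is an algorithm that satisfies, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)\le C\sqrt{dH^3K\min\{d,\log A\}}\;\iota_0^{3/2}+H\sqrt{K\log A}+(2dH\iota_0)^C.$$

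**Proposition 3.3 (Lower Bound).** Let $d,H\ge4$ and $K\ge\max\{d^2H,\log_2A\}$. Every algorithm has, on some linear MDP with oblivious rewards, expected regret
$$\Omega\Big(\sqrt{dH^3K\min\{d,\log A\}}+H\sqrt{K\log A}\Big).$$

Both statements are proved in §C. The lower bound adapts the instance of Zhou et al. (2021).

**Remark 3.4 (Optimality and Computation).** The last two bounds match up to logarithmic factors once $K$ exceeds $\log_2A$ and a fixed polynomial in $d,H,\iota_0$. The degree of this polynomial is large, and we have not optimized it. Each function in Algorithm 1 is stored through its coefficients and evaluated only at visited states. The running time is therefore polynomial in $d,H,K,A$.

**Remark 3.5 (The Adversary).** Zhong and Zhang (2023) state their theorem for non-linear rewards that may depend on past trajectories. Their covering argument, however, treats the rewards as fixed functions. Some restriction is needed for their algorithm: §C.3 gives adaptive non-linear rewards on which it has linear regret. Theorem 3.1 does not cover such rewards either. It does cover arbitrary oblivious rewards and the adaptive linear rewards of Cassel and Rosenberg (2024).

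## 4 Proof of Theorem 3.1

If $K<\Upsilon^{20}$, the bound follows from $\mathrm{Regret}(K)\le HK$. So assume $K\ge\Upsilon^{20}$. Sums over $k$ range over $W<k\le K$. We put
$$\mathcal R=\sqrt{dH^3K\iota}=H\iota\tau_{\min}=KH^2/\kappa.$$

The symbol $\mathsf P$ stands for any quantity at most $(2dH\iota)^C$, where $C$ **does not depend on $c_0$**. It occurs finitely many times, so we can choose $c_0$ such that always $\mathsf P\le\Upsilon^{1/4}$. Note that $\sqrt K/\mathsf P\le\kappa\le\tau_{\min}\le\tau_{\max}\le\mathsf P\sqrt K$.

Define the Bellman error, the stability cost and the overestimation by
$$\delta_h^k=r_h^k+\mathbb P_hV_{h+1}^k-Q_h^k,\qquad\Gamma_h^k=V_h^k-\pi_h^kQ_h^k,\qquad O^k=V_1^k(x_1)-V_1^{\pi^k,k}(x_1).$$
Inside $\mathbb E_\pi$, a function with index $h$ is evaluated at $z_h$ or $x_h$.

**Lemma 4.1 (Regret Decomposition).** It holds that $O^k=\sum_h\mathbb E_{\pi^k}[\Gamma_h^k-\delta_h^k]$ and
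$$\mathrm{Regret}(K)\le HW+\mathcal R+\sup_\pi\sum_{k,h}\mathbb E_\pi[\delta_h^k]+\sum_kO^k.$$

*Proof.* See §A.1. ∎

We next isolate the noise in episode $k$. Let
$$\zeta_h=M_h^{-1}\psi_h(z_h^k)\,\frac{\bar V_{h+1}(x_{h+1}^k)-\mathbb P_h\bar V_{h+1}(z_h^k)}{\sigma_h^2(z_h^k)},\qquad c_h^\circ=\psi_h^\top\zeta_h.$$
Propagate it through the true kernel, starting from $U_{H+1}=0$:
$$Y_h=c_h^\circ+(1-\mathbf 1_{\mathcal U_h})\,\mathbb P_hU_{h+1},\qquad U_h=\pi_hY_h,\qquad\Xi_h=V_h-\bar V_h-U_h.$$
Also put $\Sigma_h=\mathbb E_{\pi^k}[\psi_h\psi_h^\top/\sigma_h^2]$ and $N_h=\mathbb E_{\pi^k}[(\omega_h\phi\phi^\top)(z_h)]$.

**Lemma 4.2 (Good Event).** There are decreasing events $\mathcal E_k\in\mathcal F_k$, and an event $\mathcal E\subseteq\mathcal E_K$ of probability at least $1-\delta/2$, with the following properties. On $\mathcal E$,
$$\sum_{k,h}\mathbb E_{\pi^k}[(u_h^k)^2]\le\mathsf P.\tag{4.1}$$
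On $\mathcal E_k$, for every $h$ and every outcome of episode $k$:

- (a) For $f\in\{\bar V_{h+1},\bar V_{h+1}^2,U_{h+1},\Xi_{h+1}\}$, we have $\|(\hat\mu_h-\mu_h)f\|_{\Lambda_h}\le\mathsf P(\|f\|_\infty+1/K)$. Hence $|(\hat{\mathbb P}_h-\mathbb P_h)f|\le\mathsf P(\|f\|_\infty+1/K)u_h$.
- (b) We have $|\bar Q_h|\le3(H-h+1)$. Off $\mathcal U_h$, we have $\mathbb V_h\bar V_{h+1}\le\sigma_h^2\le\mathbb V_h\bar V_{h+1}+2\le11H^2$.
- (c) We have $v_h\le\Upsilon^2$ and $|Y_h|,|Q_h|,|V_h|\le\mathsf P\Upsilon^2$. Also $|c_h-c_h^\circ|$, $|Q_h-\bar Q_h-Y_h|$ and $|\Xi_h|$ are at most $\mathsf P/\Upsilon$.
- (d) At every state, $\|\pi_h^{k+1}-\pi_h^k\|_1\le\mathsf P\Upsilon^2/\sqrt K$.
- (e) We have $0\preceq M_h-\Sigma_h\preceq2\gamma\Lambda_h$ and $\|S_h^{1/2}(\hat{\mathbb E}_h^k[\omega_h\phi\phi^\top]-N_h)S_h^{1/2}\|_{\rm op}\le\kappa$.

*Proof.* See §B. ∎

Given $\mathcal F_k$, the vectors $\zeta_1,\dots,\zeta_H$ are martingale differences along the trajectory. In particular $\mathbb E_kU_h=0$. On $\mathcal E_k$, parts (b) and (e) give
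$$\mathbb E_k[\zeta_h\zeta_t^\top]=0\ \ (h\ne t),\qquad\mathbb E_k[\zeta_h\zeta_h^\top]\preceq M_h^{-1}\Sigma_hM_h^{-1}\preceq M_h^{-1},\qquad\mathbb E_{\pi^k}[v_h]\le11dH^2.\tag{4.2}$$
The next lemma shows that the bonus pays for both the bias and the variance of the Bellman error.

**Lemma 4.3.** On $\mathcal E_k$, at every step and every pair,
$$\mathbb E_k\delta_h^k+\frac{\mathrm{Var}_k(\delta_h^k)}{\tau_h^k}\le-4\iota\Delta\tau_h^k+\frac1{\sqrt K}+\frac2{\tau_{\min}},\qquad-\mathbb E_k\delta_h^k\le2b_h^k+6H\mathbf 1_{\mathcal U_h^k}+\frac1{\sqrt K}.$$

*Proof.* See §A.2. ∎

**Lemma 4.4 (Cumulative Optimism).** On $\mathcal E$, outside an event of probability $\delta/4$, we have $\sup_\pi\sum_{k,h}\mathbb E_\pi[\delta_h^k]\le C\mathcal R$.

*Proof.* See §A.3. ∎

It remains to bound the overestimation. Call episode $k$ *regular* if, for all $h$,
$$\mathbb E_{\pi^k}[\omega_h\psi_h\psi_h^\top]+\lambda I\succeq\kappa S_h^{-1}.\tag{4.3}$$

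**Lemma 4.5 (Cost of the Temperatures).** On $\mathcal E$, at most $11K/H$ episodes are irregular, and $\iota\sum_{k,h}\mathbb E_{\pi^k}[\Delta\tau_h^k]\le20\mathcal R\log K$.

*Proof.* See §A.4. ∎

**Lemma 4.6 (Cost of the Noise).** On $\mathcal E$,
$$\sum_{k,h}\mathbb E_{\pi^k}[v_h^k/\tau_h^k]\le C\mathcal R,\qquad\sum_{k,h}\mathbb E_k\mathbb E_{\pi^k}[\Gamma_h^k]\le C\mathcal R\log K.$$

*Proof.* This is where (4.3) and the nested regularizer are used. See §A.5. ∎

We now combine the lemmas. By (4.1), on $\mathcal E$,
$$\sum_{k,h}\mathbb E_{\pi^k}\big[\Upsilon^{1/4}u_h\mathbf 1_{\mathcal T_h}+H\mathbf 1_{\mathcal U_h}\big]\le\mathsf P\Upsilon^{1/4}/u_1+\mathsf P/u_0^2\le2\sqrt K.$$
Within an epoch, $S_h$ increases and its determinant at most doubles, so $\tau_h\le\sqrt2\,\underline\tau_h$. Lemmas 4.1, 4.3, 4.5 and 4.6 therefore give $\sum_k\mathbb E_kO^k\le C\mathcal R\log K$ on $\mathcal E$.

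On $\mathcal E_k$, the difference $O^k-\mathbb E_kO^k=(U_1+\Xi_1-\mathbb E_k\Xi_1)(x_1)$ is at most $\mathsf P\Upsilon^2$ in absolute value. By (4.2) and Jensen's inequality,
$$\mathbb E_k[U_1(x_1)^2]\le\sum_h\mathbb E_{\pi^k}[v_h]\le11dH^3.$$
So the conditional variance of this difference is at most $24dH^3$. Freedman's inequality (Lemma D.3) gives
$$\sum_k\mathbf 1_{\mathcal E_k}(O^k-\mathbb E_kO^k)\le C\mathcal R$$
with probability at least $1-\delta/4$. Since $HW\le\sqrt K$, Lemmas 4.1 and 4.4 complete the proof. ∎

## 5 Conclusion

We determined, for large $K$ and up to logarithmic factors, the minimax regret of linear MDPs with arbitrary oblivious rewards and full-information feedback. Policy optimization attains it in polynomial time. Three questions remain. The first is to reduce the additive term. The second is to find the minimax rate when non-linear rewards are chosen adaptively. The third is whether the same dependence on all four parameters is attainable for linear rewards under bandit feedback.

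## A Missing Proofs of Main Theorem

### A.1 Proof of Lemma 4.1

For every policy $\pi$, telescoping along a trajectory gives
$$V_1^{\pi,k}(x_1)-V_1^k(x_1)=\sum_h\mathbb E_\pi[Q_h^k-V_h^k+\delta_h^k].$$
Taking $\pi=\pi^k$ gives the formula for $O^k$. Since $\Phi(F,\tau)\ge\max_aF_a$ and $\tau_h^{W+1}=\tau_{\min}$,
$$\sum_k(Q_h^k-V_h^k)=F_h^{K+1}-\Phi(F_h^{K+1},\tau_h^{K+1})+\tau_{\min}\log A\le\iota\tau_{\min}.$$
The first $W$ episodes contribute at most $HW$. ∎

### A.2 Proof of Lemma 4.3

**On $\mathcal U_h$.** Here $\delta_h+b_h=\mathbb P_h(\bar V_{h+1}+U_{h+1}+\Xi_{h+1})-3(H-h)-2$. By Lemma 4.2(b,c), its conditional mean lies in $[-6H,-1]$. Its variance is at most $\mathsf P\Upsilon^4\le\tau_{\min}$. Both claims follow.

**Off $\mathcal U_h$.** Here
$$\delta_h+b_h=(\mathbb P_h-\hat{\mathbb P}_h)(\bar V_{h+1}+U_{h+1}+\Xi_{h+1})-c_h.$$
Lemma 4.2(a,c) gives $|\delta_h+b_h+c_h^\circ|\le\mathsf P\Upsilon^2u_0+\mathsf P/\Upsilon\le1$. By (4.2), $\mathrm{Var}_k(\delta_h)\le2v_h+2$. The term involving $U_{h+1}$ has conditional mean zero.

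On $\mathcal T_h$ we have $c_h=v_h=0$ and $|\mathbb E_k\delta_h+b_h|\le\mathsf Pu_h\le\Upsilon^{1/4}u_h$. Both claims follow from (3.7).

On $\mathcal C_h$, let $y=(\mu_h-\hat\mu_h)\bar V_{h+1}$, so that $\|y\|_\Lambda\le\mathsf P$. Then $\mathbb E_kc_h=\phi^\top M^{-1}\Sigma y$. Since $0\preceq M-\Sigma\preceq M$,
$$|\phi^\top y-\mathbb E_kc_h|=|\phi^\top M^{-1}(M-\Sigma)y|\le\sqrt{v_h}\,\|y\|_{M-\Sigma}\le\mathsf P\sqrt{\gamma v_h}\le v_h/\tau_h+\mathsf P\gamma\tau_{\max}.$$
The last term is at most $\mathsf P/(\Upsilon\sqrt K)$. The term involving $\Xi_{h+1}$ is at most $\mathsf Pu_1/\Upsilon=\mathsf P/\sqrt{\Upsilon K}$. Hence $|\mathbb E_k\delta_h+b_h|\le v_h/\tau_h+K^{-1/2}$. Both claims follow because $b_h\ge4\iota\Delta\tau_h+3v_h/\tau_h$. ∎

### A.3 Proof of Lemma 4.4

Fix $h$ and a pair $z$, and let $s_j=2^j\tau_{\min}$. The variables $X_k=\mathbf 1_{\mathcal E_k}(\delta_h^k-\mathbb E_k\delta_h^k)(z)$ are martingale differences with $|X_k|\le\mathsf P\Upsilon^2\le\tau_{\min}$. Define
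$$\mathcal M_h(z)=\sum_{j=0}^J\exp\Big(\sum_k\big(X_k/s_j-\mathbb E_k[X_k^2]/s_j^2\big)\Big).$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E\mathcal M_h(z)\le J+1$.

On $\mathcal E$, choose $j$ with $\tau_h^{K+1}(z)\le s_j<2\tau_h^{K+1}(z)$. Then $s_j\ge\tau_h^k(z)$ for all $k$. Lemma 4.3 and the inequality $\log m\le2\iota+e^{-2\iota}m$ give
$$\begin{aligned}\sum_k\delta_h^k(z)&\le s_j\log\mathcal M_h(z)-4\iota\big(\tau_h^{K+1}(z)-\tau_{\min}\big)+\sqrt K+2K/\tau_{\min}\\&\le C\iota\tau_{\min}+\tau_{\max}e^{-2\iota}\mathcal M_h(z).\end{aligned}\tag{A.1}$$

We now integrate (A.1) against all policies at once. Choose features $\phi(z^{(i)})$ that form a basis of the span of all features, with absolute determinant at least half the supremum over such bases. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis. Thus, for $h\ge2$ and all $z$,
$$\mathcal P_{h-1}(\cdot\mid z)\le2\sum_i\mathcal P_{h-1}(\cdot\mid z^{(i)}).$$
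So for each $h$ there is a deterministic probability measure $\nu_h$ such that the law of $z_h$ under every policy is at most $2dA\,\nu_h$.

By Markov's inequality, $\int\mathcal M_h\,\mathrm d\nu_h\le4H(J+1)/\delta$ for all $h$ with probability at least $1-\delta/4$. In that case, for every $\pi$,
$$\tau_{\max}e^{-2\iota}\,\mathbb E_\pi[\mathcal M_h]\le8(J+1)\tau_{\max}e^{-\iota}\le1.$$
Summing (A.1) over $h$ proves the lemma. ∎

### A.4 Proof of Lemma 4.5

We start with facts that hold surely. An inflation multiplies $\det S$ by $1+\rho$. It adds $\rho\,e^\top Se\le3\rho\kappa/\lambda$ to the trace. Hence $I\preceq S_h^k\preceq K^5I$, and each step has at most $10d\log K/\rho=10K/H^2$ inflations.

A temperature does not change if $\|\phi\|_S\ge\tau_{\max}$. Otherwise $\omega=1/\|\phi\|_S$. So concavity of the square root gives, at an inflation,
$$\Delta\tau\le\tfrac\rho2\,\omega\,(e^\top S^{1/2}\phi)^2\le\rho\tau_{\max}\le\mathsf P/\sqrt K.\tag{A.2}$$

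On $\mathcal E$, Lemma 4.2(e) shows that an inflation costs
$$\mathbb E_{\pi^k}[\Delta\tau_h]\le\tfrac\rho2\,e^\top S^{1/2}N_hS^{1/2}e\le2\rho\kappa.$$
The total for one step is at most $20\tau_{\min}\log K$, which proves the second claim.

Suppose that episode $k$ has no inflation and that $\Pr_{\pi^k}(z_h\notin\mathcal C_h)\le\kappa/\tau_{\max}$ for all $h$. Lemma 4.2(e) gives $S^{1/2}(N_h+\lambda I)S^{1/2}\succeq2\kappa I$. Since $\omega\|\phi\|_S^2\le\tau_{\max}$, the pairs outside $\mathcal C_h$ contribute a matrix of trace at most $\kappa$. So (4.3) holds.

At most $10K/H$ episodes have an inflation. By (4.1), the condition on $\mathcal C_h$ fails in at most $\mathsf P/u_1^2\le K/H$ episodes. ∎

### A.5 Proof of Lemma 4.6

Fix $k$ and work on $\mathcal E_k$. Write $\pi=\pi^k$, let $D_h$ be the law of $z_h$ under $\pi$, and put $\bar\sigma_h^2=\mathbb E_{D_h}[\mathbf 1_{\mathcal C_h}\sigma_h^2]$. We write $\mathrm{Var}_\pi$ for the variance over the action at a given state.

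Since $\Sigma_h\preceq M_h$, the Cauchy–Schwarz inequality gives, for every bounded $g$,
$$\big\|\mathbb E_{D_h}[g\psi_h]\big\|^2_{M_h^{-1}}\le\mathbb E_{D_h}[\mathbf 1_{\mathcal C_h}\sigma_h^2g^2].\tag{A.3}$$

**Step 1: Total variance.** By Lemma 4.2(a,b), $\bar Q_h\ge\mathbb P_h\bar V_{h+1}-1$ everywhere. Consider the sequence $\bar V_1(x_1),\bar Q_1(z_1),\bar V_2(x_2),\dots$, and add $4H-h+1$ to the terms with index $h$. The result is a supermartingale with values in $[0,7H]$. Lemma D.2 and Lemma 4.2(b) give
$$\sum_h\big(\mathbb E_\pi[\mathrm{Var}_\pi(\bar Q_h)]+\bar\sigma_h^2\big)\le100H^2.\tag{A.4}$$

**Step 2: Noise at its own step.** Suppose that $k$ is regular, and fix $h$. Let $N'=\mathbb E_{D_h}[\omega\psi\psi^\top]$ and $\bar N=N'+\lambda I$. Then (4.3) and (3.2) give
$$\|\phi\|^2_{\bar N^{-1}}\le\|\phi\|_S^2/\kappa,\qquad\omega\|\phi\|_S\le1.\tag{A.5}$$
Applying (A.3) with $g=\omega\psi^\top y$ for all $y$ gives $N'M^{-1}N'\preceq\mathbb E_{D_h}[\sigma^2\omega^2\psi\psi^\top]$. Also $N'\preceq N'\bar N^{-1}N'+\lambda I$. Hence
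$$\mathbb E_{D_h}[\omega v]=\mathrm{tr}(M^{-1}N')\le\mathbb E_{D_h}\big[\sigma^2\omega^2\|\psi\|^2_{\bar N^{-1}}\big]+\lambda d/\gamma\le(\bar\sigma_h^2+1)/\kappa.$$
We have $1/\tau\le\omega+1/\tau_{\max}$ and $\tau_{\max}\ge dH\kappa$. With (4.2) and (A.4), this gives
$$\sum_h\mathbb E_\pi[v_h/\tau_h]\le CH^2/\kappa.$$
In an irregular episode, (4.2) bounds the same sum by $11H^3/\kappa$. There are at most $11K/H$ such episodes, so the first claim follows.

**Step 3: Propagated noise.** For $h<t$, let $m_{h,t}(z)=\mathbb E_\pi[\psi_t(z_t)\mid z_h=z]$ and $Z_h=\sum_{t>h}m_{h,t}^\top\zeta_t$. We bound $\sum_h\mathbb E_k\mathbb E_\pi[\mathcal N(Z_h)]$. Here $\mathcal N=\sum_{j=0}^J\mathcal N_j/s_j$ is the quadratic form (D.1), taken at the state $x_h$ with $\pi_h^k$ and $\tau_h^k$. By (4.2), the cross terms between different $t$ vanish.

For fixed $\zeta_t$, the sequence $m_{h,t}(z_h)^\top\zeta_t$ is the Doob martingale of $c_t^\circ(z_t)$. Therefore
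$$\sum_h\mathbb E_k\mathbb E_\pi[\mathrm{Var}_\pi(Z_h)]\le\sum_t\mathbb E_\pi[v_t]\le11dH^3.$$
So the summand $j=J$ contributes at most $11dH^3/\tau_{\max}\le11H^2/\kappa$. In an irregular episode, all summands together contribute at most $22H^3/\kappa$.

Now let $k$ be regular. Fix $t$ and $j<J$, and put $T=s_{j+1}/\kappa$. For a set $B$ of pairs, Definition 2.1 gives
$$\Pr\nolimits_\pi(z_t\in B\mid z_h=z)=\phi(z)^\top w,$$
where $\|w\|_2\le\sqrt d$, $\phi^\top w\ge0$ everywhere, and $\mathbb E_{D_h}[\phi^\top w]=D_t(B)$.

For $D_h$-almost every $z$, the vector $\phi(z)$ lies in the range of $\mathbb E_{D_h}[\phi\phi^\top]$. For such $z$, $D_t(B)=0$ implies $\phi(z)^\top w=0$. So the conditional law of $z_t$ has a density $g_h(z,z')$ with respect to $D_t(\mathrm dz')$. By the Markov property, for almost every $z'$ the sequence $(g_h(z_h,z'))_{h<t}$ is a nonnegative martingale with mean one.

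Suppose that $\tau_h(z)<s_{j+1}$. Since $s_{j+1}\le\tau_{\max}$, this forces $\|\phi(z)\|_S<s_{j+1}$. Use the matrices of Step 2 at step $h$. By (A.5) and the nonnegativity of $\phi^\top w$,
$$\phi(z)^\top w=\phi(z)^\top\bar N^{-1}(N'w+\lambda w)\le\frac{\|\phi(z)\|_S}{\kappa}D_t(B)+\|\phi(z)\|_S\sqrt{\frac{\lambda d}{\kappa}}\le TD_t(B)+\frac1K.$$
Taking $B=\{g_h(z,\cdot)>T\}$ gives $\mathbb E_{D_t}[(g_h(z,\cdot)-T)_+]\le1/K$. For every $z$ with a density, define
$$\tilde m(z)=\mathbb E_{D_t}\big[\min\{g_h(z,\cdot),T\}\,\psi_t\big].$$
Since $v_t\le\Upsilon^2$, we get $\|m_{h,t}(z)-\tilde m(z)\|_{M_t^{-1}}\le\Upsilon/K$ whenever $\tau_h(z)<s_{j+1}$.

Only such pairs occur in $\mathcal N_j$. Choose the baseline $(\pi\tilde m)(x)^\top\zeta_t$ in (D.1). Then (4.2) and (A.3) give, at almost every state $x$,
$$\mathbb E_k\mathcal N_j(m_{h,t}^\top\zeta_t)\le2\,\mathbb E_{z'\sim D_t}\Big[(\mathbf 1_{\mathcal C_t}\sigma_t^2)(z')\,\mathrm{Var}_\pi\big(\min\{g_h((x,\cdot),z'),T\}\big)\Big]+\frac{2\Upsilon^2}{K^2}.$$

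Fix $z'$, and interleave the variables $\min\{g_h(z_h,z'),T\}$ with their conditional means given $x_h$. By Jensen's inequality, this is a supermartingale in $[0,T]$ with initial mean at most one. By Lemma D.2, the expected variances above sum over $h<t$ to at most $2T$. Thus
$$\sum_{h<t}\frac{\mathbb E_k\mathbb E_\pi[\mathcal N_j(m_{h,t}^\top\zeta_t)]}{s_j}\le\frac{8\bar\sigma_t^2+1}{\kappa}.$$
Sum over $t$ with (A.4), then over $j$ and $k$, and add the irregular episodes. Since $J+1\le C\log K$, on $\mathcal E$ we obtain
$$\sum_{k,h}\mathbb E_k\mathbb E_{\pi^k}[\mathcal N(Z_h)]\le C\mathcal R\log K.\tag{A.6}$$

**Step 4: The stability cost.** By Lemma D.1(ii), Lemma 4.2(c,d) and (A.2),
$$\Gamma_h\le2\mathcal N(Q_h)+\iota\,\pi_h^k\Delta\tau_h+\mathsf P\Upsilon^2/K.$$
By Lemma 4.5, the last two terms contribute at most $C\mathcal R\log K$ in total.

For the first term, write $Q_h=\bar Q_h+c_h^\circ+Z_h+R_h$. The functions $Y_h$ and $c_h^\circ+Z_h$ differ only through trajectories that meet an unexplored pair. So Lemma 4.2(c) gives
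$$\mathbb E_\pi[R_h^2]\le2+\mathsf P\Upsilon^4\sum_tD_t(\mathcal U_t).$$
By (4.1), the right side sums over $k$ and $h$ to at most $2HK+\mathsf P\Upsilon^{10}\le3HK$.

Since $\mathcal N$ is a nonnegative quadratic form, Lemma D.1(iii) and (4.2) give
$$\mathbb E_k\mathcal N(Q_h)\le4\Big(\frac{2\mathrm{Var}_\pi(\bar Q_h)}{\tau_{\min}}+4\pi_h\frac{v_h}{\tau_h}+\mathbb E_k\mathcal N(Z_h)+\frac{2\,\mathbb E_k[\pi_hR_h^2]}{\tau_{\min}}\Big).$$
Take $\mathbb E_{\pi^k}$ and sum over $k$ and $h$. The four terms are bounded by (A.4), Step 2, (A.6) and the estimate for $R_h$, respectively. Their total is at most $C\mathcal R\log K$. ∎

## B Proof for Uniform Concentration

This section proves Lemma 4.2. Exponents in $K^{O(1)}$ are absolute constants.

**Covering numbers.** Call a deterministic family of functions *small* if it has a $K^{-3}$-net of size $e^{\mathsf P}$ in the sup norm. Since $G_h^k\preceq(1+K)I$ and $S_h^k\preceq K^5I$ (§A.4), there are at most $\mathsf P$ epochs. Let $n_e$ be the number of episodes before $k$ in epoch $e$. Summing (3.8) shows that
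$$\begin{aligned}F_h^k={}&\sum_{W<j<k}f_h^j+\phi^\top\theta+4\iota(\tau_h^k-\tau_{\min})\\&+\sum_e\Big[n_e\big(3(H-h)+2\big)\mathbf 1_{\mathcal U_e}+(1-\mathbf 1_{\mathcal U_e})\phi^\top w_e+n_e\Upsilon^{1/4}u_e\mathbf 1_{\mathcal T_e}+\psi_e^\top w_e'+\frac{\psi_e^\top X_e\psi_e}{\underline\tau_e}\Big]\end{aligned}$$
for some vectors $\theta,w_e,w_e'$ and matrices $X_e$. The first sum is deterministic.

The integers $k,h,n_e$ and the rounded matrices $\Lambda_e$ take at most $e^{\mathsf P}$ values, and they determine all the regions. The remaining parameters, including the matrices $S$, are $\mathsf P$ real numbers. They are surely bounded by $K^{O(1)}$, because regression targets are clipped, $\sigma^2\ge1$ and $M\succeq\gamma I$. In the sup norm, $(F_h^k,\tau_h^k)$ is $K^{O(1)}$-Lipschitz in these parameters. By Lemma D.1(i), $\Phi$ is Lipschitz in them and the policy is $\frac12$-Hölder, with constants $K^{O(1)}$.

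The function $V_h^k$ is a difference of two values of $\Phi$. The functions $\bar V_h^k$ and $U_h^k$ are policy averages of functions that are affine in $\phi$ on each region, up to the deterministic term $f_h^k$. Hence one small family $\mathcal V$ contains $\bar V_h^k$, $(\bar V_h^k)^2$, $U_h^k$ and $\Xi_h^k$ for all possible histories.

Likewise, using $\|\phi\|_S\ge d^{-1/2}$, one small family $\mathcal W$ of $[0,1]$-valued functions contains all possible
$$u_1^{-2}(y^\top\Lambda^{-1/2}\psi)^2/\sigma^2\quad\text{and}\quad\tau_{\max}^{-1}\,\omega\,(y^\top S^{1/2}\phi)^2,\qquad\|y\|_2=1.$$

**The events.** Rounding changes a matrix by at most $1/2$ in operator norm. So $\Lambda_h^k=\sum_{j<k_0}\phi(z_h^j)\phi(z_h^j)^\top+\Lambda'$ with $I\preceq\Lambda'\preceq3I$, and
$$(\hat\mu_h^k-\mu_h)f=(\Lambda_h^k)^{-1}\Big(\sum_{j<k_0}\phi(z_h^j)\big(f(x_{h+1}^j)-\mathbb P_hf(z_h^j)\big)-\Lambda'\mu_hf\Big).$$
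Apply Lemma D.3(i) to each element of the net of $\mathcal V$, with its own sup norm as the noise scale. Passing from the net to $\mathcal V$ changes the sum by at most $2K^{-2}$. Apply Azuma's inequality to each element of the net of $\mathcal W$. With probability at least $1-\delta/4$, for all $k$, $h$, $f\in\mathcal V$ and $g\in\mathcal W$,
$$\|(\hat\mu_h^k-\mu_h)f\|_{\Lambda_h^k}\le\mathsf P\Big(\|f\|_\infty+\frac1K\Big),\qquad\Big|\hat{\mathbb E}_h^k[g]-\frac1W\sum_{j=k-W}^{k-1}\mathbb E_{\pi^j}[g(z_h)]\Big|\le\frac{\mathsf P}{\sqrt W}.\tag{B.1}$$
Let $\mathcal E_k\in\mathcal F_k$ be the event that (B.1) holds at all indices up to $k$. This gives (a).

The epoch rule gives $\Lambda_h^k\succeq G_h^k/2$. So Lemma D.3(ii) yields $\sum_ku_h^k(z_h^k)^2\le4d\log(1+K)$. For $X\in[0,1]$ we have $\mathbb E_ke^{-X}\le e^{-\mathbb E_kX/2}$. Apply this with $X=u_h^k(z_h^k)^2$ and use Markov's inequality. Then (4.1) holds with probability at least $1-\delta/4$. Let $\mathcal E$ be the intersection of this event with $\mathcal E_K$.

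**Proof of (b).** We use backward induction on $h$. If $|\bar V_{h+1}|\le3(H-h)$, then by (a) the errors in $\hat{\mathbb P}\bar V_{h+1}$ and in the estimated variance are at most $\mathsf Pu_0\le1$ off $\mathcal U_h$. Both assertions follow from (3.5).

**Proof of (c).** Since $M\succeq\gamma\Lambda$, we have $v_h\le u_1^2/\gamma=\Upsilon^2$. Thus
$$|c_h^\circ|\le6H\Upsilon^2,\qquad|Y_h|\le6H^2\Upsilon^2,\qquad|c_h-c_h^\circ|\le\mathsf P\Upsilon^2u_1\le1/\Upsilon.$$
By (A.2) and (3.7), $b_h\le1/\Upsilon$.

Suppose that $\|\Xi_{h+1}\|_\infty\le1$. Then clipping is inactive, and
$$Q_h-\bar Q_h-Y_h=b_h+c_h-c_h^\circ+(1-\mathbf 1_{\mathcal U_h})\big[\mathbb P_h\Xi_{h+1}+(\hat{\mathbb P}_h-\mathbb P_h)(U_{h+1}+\Xi_{h+1})\big].$$
By (a), this is at most $\|\Xi_{h+1}\|_\infty+\mathsf P/\Upsilon$ in absolute value. So $|Q_h|\le\mathsf P\Upsilon^2\le\tau_{\min}/4$, and Lemma D.1 gives $0\le\Gamma_h\le\mathsf P\Upsilon^4/\sqrt K\le1/\Upsilon$.

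Since $\Xi_h=\Gamma_h+\pi_h(Q_h-\bar Q_h-Y_h)$, we get $\|\Xi_h\|_\infty\le\|\Xi_{h+1}\|_\infty+\mathsf P/\Upsilon$, with the same $\mathsf P$ for every $h$. Backward induction from $\Xi_{H+1}=0$ proves (c).

**Proof of (d) and (e).** Part (d) follows from (c), (A.2) and Lemma D.1(i). It also holds at all earlier indices, and $\pi^1=\dots=\pi^{W+1}$. So for $k-W\le j<k$, the trajectory laws of $\pi^j$ and $\pi^k$ are within total variation $\mathsf PW\Upsilon^2/\sqrt K\le\mathsf P\Upsilon^{-3}$. By (B.1),
$$|\hat{\mathbb E}_h^k[g]-\mathbb E_{\pi^k}[g(z_h)]|\le\Upsilon^{-2}\qquad\text{for all }g\in\mathcal W.$$
Since $u_1^2\Upsilon^{-2}=\gamma$ and $\tau_{\max}\Upsilon^{-2}\le\kappa$, this proves (e). ∎

## C Proofs of the Complementary Results

### C.1 Proof of Corollary 3.2

Partition $[-1,1]^d$ into $A'=\lceil2/\epsilon\rceil^d$ cubes of side at most $\epsilon=\delta/(2dHK)$. Then $\log A'\le Cd\iota_0$. If $A\le A'$, the claim follows from Theorem 3.1.

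Otherwise, group the actions at each state by the cube containing their feature, and fix a representative of each group. Treat an empty group as a copy of a nonempty one. The representatives define a linear MDP with $A'$ actions. An action and its representative have next-state laws within total variation $d\epsilon$.

Within each group, at each state and step, run exponential weights on the immediate rewards. Its regret is at most $\sqrt{K\log A}$. Define the reward of the group as the expected reward of this inner learner. These group rewards are oblivious. Run `DOPPO` on the groups with confidence parameter $\delta/2$, and let the inner learner select the action.

The run can be coupled with a run in the MDP of representatives, with failure probability at most $KHd\epsilon=\delta/2$. Replacing actions by their representatives changes the value of any policy by at most $H^2d\epsilon$ per episode. So the regret exceeds the bound of Theorem 3.1 for $A'$ actions by at most $H\sqrt{K\log A}+H$. ∎

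### C.2 Proof of Proposition 3.3

We place $m$ copies of the instance of Zhou et al. (2021) in parallel, a device familiar from linear bandits (Chu et al., 2011). Let $p=\min\{\lfloor\log_2A\rfloor,d-2\}$ and $m=\lfloor(d-2)/p\rfloor$, so that $mp\ge d/4$. Identify the actions with $\{\pm1\}^p$, duplicating some if needed. Put $\Delta=\frac1{40}\sqrt{m/(HK)}$. Then $p\Delta\le1/(2H)$.

**The instance.** The states are $x_1,y_1,\dots,y_m$ and an absorbing state $g$. The reward is $1$ at $g$ and $0$ elsewhere. At step $h$, action $a$ moves $y_i$ to $g$ with probability $1/H+\Delta\langle\vartheta_{h,i},a\rangle$, where $\vartheta_{h,i}\in\{\pm1\}^p$. From $x_1$ this probability is $1/H$. Otherwise the next state is uniform on $\{y_1,\dots,y_m\}$.

Take the features
$$\phi(x_1,a)=\tfrac1{\sqrt2}(1,0,0),\qquad\phi(g,a)=(0,1,0),\qquad\phi(y_i,a)=\tfrac1{\sqrt2}\big(1,0,e_i\otimes a/\sqrt p\big).$$
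Definition 2.1 holds, since $\|\mu_hf\|_2^2\le(3+8mp^2\Delta^2)\|f\|_\infty^2\le d\|f\|_\infty^2$.

**The regret.** Under every policy, $g$ is avoided throughout an episode with probability at least $(1-\frac3{2H})^H\ge1/7$. So each wrong coordinate of an action at $(h,y_i)$ costs at least $2\Delta(H-h)/7$ in optimal Q-value.

Flip one coordinate of $\vartheta_{h,i}$. The state $y_i$ is visited at step $h$ at most $K/m$ times in expectation. So the KL divergence between the two laws of the interaction is at most $16H\Delta^2K/m$. By Pinsker's inequality, their total variation is at most $1/14$.

For $h\ge2$, given $\pi^k$ and $x_h^k\ne g$, the state $x_h^k$ is uniform on $\{y_1,\dots,y_m\}$. Averaged over the two instances, episode $k$ therefore visits $(h,y_i)$ and errs in this coordinate with probability at least $\frac1{2m}(\frac17-\frac1{14})=\frac1{28m}$. For uniformly random $\vartheta$, the expected regret is at least
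$$\sum_{h=2}^H\frac{2\Delta(H-h)}7\cdot\frac{mpK}{28m}=\Omega\big(\sqrt{dpH^3K}\big).$$

**The second term.** Use a single state, and identify the actions with $\{\pm1\}^q$, where $q=\lfloor\log_2A\rfloor$. Split the episodes into $q$ nearly equal blocks. In block $l$, let $r_h^k(a)=(1+\xi_ka_l)/2$ with independent uniform signs $\xi_k$. By Khintchine's inequality, the expected regret is $\Omega(H\sqrt{qK})$. Taking the harder of the two instances proves the proposition. ∎

### C.3 The Example in Remark 3.5

At the start of each batch of $B$ episodes, `OPPO+` multiplies its policy by $e^{\alpha Q}$. It then recomputes $Q$ for the previous batch's average reward, using ridge regression on all past transitions and a bonus with radius $\beta$. For fixed $d,H,A,\delta$, both $B$ and $\beta^2$ are $\tilde\Theta(\sqrt K)$.

Let $d=H=A=2$ and $\phi(x,a)=e_a$. Action $a$ leads to a uniform point of $I_a$, where $I_1$ and $I_2$ are disjoint intervals. The reward at step 1 is zero. At step 2 it is $1/2$ on $I_2$. On $I_1$ it is $0$ at states visited in earlier episodes and $1$ elsewhere. The regret is then $\frac12\sum_k\pi_1^k(2\mid x_1)$.

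Let $n$ be the number of times action 1 has been played at step 1. From the second batch on, for large $K$,
$$Q_1(x_1,2)\ge\frac12,\qquad Q_1(x_1,1)\le\min\Big\{1,\frac B{n+1}+\frac\beta{\sqrt{n+1}}\Big\}.$$
The last expression is at most $1/4$ once $n\ge8B+64\beta^2$. Let $k^*$ be the first batch start at which this holds.

Suppose $k^*\le K/10$. The log-odds of action 1 rise by at most $\alpha$ per batch before $k^*$, and fall by at least $\alpha/4$ per batch afterwards. They are nonpositive after episode $5k^*+2B$, so the regret is at least $K/8-o(K)$.

Otherwise, action 1 is played $o(K)$ times in the first $K/10$ episodes. By Azuma's inequality, outside an event of vanishing probability, the regret is then at least $K/20-o(K)$. ∎

## D Auxiliary Lemmas

Fix $F$ and $\tau$, and let $\pi=\pi(F,\tau)$ and $s_j=2^j\tau_{\min}$. For $Q\in\mathbb R^{\mathcal A}$, define the nonnegative quadratic forms
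$$\mathcal N_j(Q)=\min_{q\in\mathbb R}\sum_{a:\,\tau_a<s_{j+1}}\pi_a(Q_a-q)^2,\qquad\mathcal N(Q)=\sum_{j=0}^J\frac{\mathcal N_j(Q)}{s_j}.\tag{D.1}$$

**Lemma D.1 (Nested Softmax).** Let $\tau'\in[\tau_{\min},\tau_{\max}]^{\mathcal A}$, $\pi'=\pi(F+Q,\tau')$ and $\epsilon=\|\tau'-\tau\|_\infty$.

- (i) We have $|\Phi(F+Q,\tau')-\Phi(F,\tau)|\le\|Q\|_\infty+2\iota\epsilon$ and $\|\pi'-\pi\|_1\le\|Q\|_\infty/\tau_{\min}+2\sqrt{\iota\epsilon/\tau_{\min}}$.
- (ii) If $\tau'\ge\tau$ and $\|Q\|_\infty\le\tau_{\min}/4$, then
$$0\le\Phi(F+Q,\tau')-\Phi(F,\tau)-\langle\pi,Q\rangle\le2\mathcal N(Q)+\iota\langle\pi',\tau'-\tau\rangle+\epsilon/K.$$
- (iii) We have $\mathcal N(Q)\le2\mathrm{Var}_\pi(Q)/\tau_{\min}$ and $\mathcal N(Q)\le4\sum_a\pi_aQ_a^2/\tau_a$.

*Proof.* Splitting an action $a$ off a cell raises the entropy by at most $p_a\log(e/p_a)\le\iota p_a+e^{-\iota}$. So for $\tau'\ge\tau$,
$$0\le\Omega_{\tau'}(p)-\Omega_\tau(p)\le\iota\langle p,\tau'-\tau\rangle+\epsilon/K.\tag{D.2}$$
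Comparing with the coordinatewise maximum of $\tau$ and $\tau'$ gives $|\Omega_{\tau'}-\Omega_\tau|\le2\iota\epsilon$ in general. This proves the first part of (i).

For $s\le\tau_{\min}$, $\mathrm{Ent}_s$ is the full entropy. So $\Omega_\tau$ is $\tau_{\min}$-strongly concave in $\ell_1$. If two such objectives differ by a function $g$, their maximizers satisfy $\tau_{\min}\|p-p'\|_1^2\le|g(p)-g(p')|$. Applying this to the changes of $F$ and of $\tau$ separately proves the second part of (i).

For (ii), the lower bound follows by evaluating the new objective at $\pi$. Let $\mathrm{KL}_s(p)$ be the KL divergence between the distributions induced by $p$ and $\pi$ on $\mathcal G_s$. It is nonincreasing in $s$. Since $\pi$ is an interior maximizer,
$$\Phi(F+Q,\tau)-\Phi(F,\tau)=\max_p\Big\{\langle p,Q\rangle-\int_0^\infty\mathrm{KL}_s(p)\,\mathrm ds\Big\}\le\max_p\Big\{\langle p,Q\rangle-\sum_{j=0}^J\frac{s_j}2\mathrm{KL}_{s_j}(p)\Big\}.$$

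Let $E_j$ be conditional expectation under $\pi$ given $\mathcal G_{s_j}$, and put $Q^{(j)}=E_jQ-E_{j+1}Q$. Then $Q=\langle\pi,Q\rangle+\sum_{j=0}^JQ^{(j)}$. Each $Q^{(j)}$ is $\mathcal G_{s_j}$-measurable, has mean zero, and is at most $s_j/2$ in absolute value. The Gibbs variational formula gives
$$\langle p,Q^{(j)}\rangle-\frac{s_j}2\mathrm{KL}_{s_j}(p)\le\frac{s_j}2\log\big\langle\pi,e^{2Q^{(j)}/s_j}\big\rangle\le\frac2{s_j}\big\langle\pi,(Q^{(j)})^2\big\rangle.$$
Moreover $\langle\pi,(Q^{(j)})^2\rangle\le\langle\pi,(Q-E_{j+1}Q)^2\rangle=\mathcal N_j(Q)$. Summing over $j$ and adding (D.2) at $p=\pi'$ proves (ii).

For (iii), take $q=\langle\pi,Q\rangle$ and $q=0$, respectively, in (D.1). In the second case use $\sum_{j:\,s_{j+1}>\tau_a}1/s_j\le4/\tau_a$. ∎

**Lemma D.2.** A supermartingale $(X_i)_{i\ge0}$ with values in $[0,T]$ satisfies $\mathbb E\sum_i\mathrm{Var}(X_{i+1}\mid\text{past})\le2T\,\mathbb EX_0$.

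*Proof.* The process $X_i'=T-X_i$ is a nonnegative submartingale. So the $i$-th conditional variance is at most $\mathbb E[(X_{i+1}')^2\mid\text{past}]-(X_i')^2$. The expected sum telescopes to at most $T^2-\mathbb E(T-X_0)^2\le2T\,\mathbb EX_0$. ∎

**Lemma D.3.** Let $\phi_1,\dots,\phi_K\in\mathbb R^d$ be predictable with $\|\phi_j\|_2\le1$, and let $G_k=I+\sum_{j<k}\phi_j\phi_j^\top$. Let $\xi_1,\dots,\xi_K$ be martingale differences and $\delta'\in(0,1)$.

- (i) If the $\xi_j$ are conditionally $B$-sub-Gaussian, then with probability at least $1-\delta'$, for all $k$,
$$\Big\|\sum_{j<k}\phi_j\xi_j\Big\|^2_{G_k^{-1}}\le B^2\big(d\log(1+K)+2\log(1/\delta')\big).$$
- (ii) We have $\sum_k\|\phi_k\|^2_{G_k^{-1}}\le2d\log(1+K)$. Also, if $0\prec G\preceq G'$, then $G'\preceq(\det G'/\det G)\,G$.
- (iii) If $|\xi_j|\le B$ and each conditional variance is at most $s^2$, then with probability at least $1-\delta'$,
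$$\sum_j\xi_j\le\sqrt{2Ks^2\log(1/\delta')}+B\log(1/\delta').$$

*Proof.* Parts (i) and (ii) are Theorem 1 and Lemmas 11 and 12 of Abbasi-Yadkori et al. (2011). Part (iii) is due to Freedman (1975). ∎
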